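# Hash & Layer: The Competitive Ratio of Demand-Aware Hashing on Every Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** When servers have bounded capacity, a hashing scheme must store some items away from the server they hash to. A demand-aware scheme moves items so that the requested ones stay close. We determine how well this can be done online on an arbitrary network.

We consider fixed servers, a fixed set of randomly hashed items, and access requests chosen independently of the hash function. Accesses and moves are charged by distance, and coordination is free. For every finite metric, all capacities and every hash distribution, we give the optimal randomized competitive ratio up to a constant factor. It is an explicit function of the expected cost of optimally matching $k$ random items to the servers. Uniformly random requests to a subset of the items are a hardest workload, up to a constant factor.

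On connected networks with unit links, equal capacities and standard hashing, it follows that constant competitiveness is possible exactly when a static placement already has constant expected access cost.

## 1 Introduction

Consistent hashing [12] assigns each item to a server, its *head*. If loads are bounded [16], some items have to be stored elsewhere, and these detours grow as the system fills up. Since only requested items incur an access cost, it is natural to let the placement follow the demand.

Pourdamghani, Avin, Sama, Shiran and Schmid [17] proposed to study this idea by competitive analysis. They model it as list access with many heads and with capacities. They work on a ring, which they intend as an abstraction of whichever network connects the servers. This raises the question that we study: *given a network and its load, what is the best competitive ratio, and when is it constant?*

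Let $F(k)$ be the expected minimum total access cost of $k$ randomly hashed items, interpolated linearly between integers. For a system with $m$ items, define

$$
G(k)=\sum_{i\ge1}\frac{F\big((1-2^{-i})k\big)}{i(i+1)},
\qquad
\rho=\max_{k\in\{1,\dots,m\}}\frac{F(k)}{G(k)} .
$$

**Theorem 1.** *Consider any finite metric of servers, any capacities, any hash distribution, and a fixed set of items. For access requests chosen independently of the hash function, the optimal randomized competitive ratio is $\Theta(\rho)$. The hidden constants depend only on the cost $\omega$ of moving an item over unit distance.*

The upper bound is attained by a new algorithm, *Hash & Layer* (H&L). It is centralized and knows the hash distribution. Only accesses and item movements are charged, and the ratio compares expected costs up to an additive constant. Section 3 gives the precise model.

Theorem 1 is tight for each individual system. The closest earlier bounds for general networks that we know come from file migration and are polylogarithmic in the size of the system [6]. They allow adversarial heads, but do not determine the ratio of a given network.

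## 2 Motivation and Overview of H&L

**The network matters.** Let $W=F(m)/m$ be the expected access cost of a minimum-cost static placement. Every request costs at least 1, so never moving an item is $W$-competitive. Table 1 shows how much self-adjustment can improve on this. On a ring the optimal ratio is logarithmic in $W$. On a full two-dimensional mesh, self-adjustment improves the ratio by at most a constant factor.

| System | Optimal competitive ratio |
|---|---|
| Any metric of diameter $D$ | $O(\min\{W,\log(2+D)\})$ |
| Any standard system | $\Omega(\log 2W)$ and $O(\log(2/\varepsilon))$ |
| Two-way ring, arc hashing | $\Theta(\log(2\min\{1/\varepsilon,n\}))$ |
| Full $2^t\times2^t$ mesh, unit capacities, uniform hashing | $\Theta(W)=\Theta(\sqrt{\log n})$ |

*Table 1. Consequences of Theorem 1 for $n$ servers with an $\varepsilon$ fraction of the storage unused. A standard system is a connected network with unit links, equal capacities, and uniform or arc hashing (Section 3). The last two rows are standard systems.*

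**The obstacle.** Bringing an item closer to its head displaces another item. In a general metric, we must control both which item suffers and how far the repair spreads. Embedding the metric into a tree simplifies this but can lose a logarithmic factor, even when $\rho$ is constant.

**Overview of H&L.** The algorithm separates two tasks.

- A *schedule* chooses nested sets of recently requested items without looking at their heads. Each set is therefore a random sample, and its matching cost can be read off $F$.
- A *stack of matchings*, one per set, determines where the items are stored. We add fictitious items so that every displaced item is statistically indistinguishable from many others. It then bears only a small share of the total displacement in expectation.

## 3 Model and Preliminaries

**Servers and items.** There are $n$ servers in a metric with distance $d$ and diameter $D$. Each server has some number of *slots*, which inherit these distances. The set $V$ consists of $m\ge1$ items, and there are at least $m$ slots.

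**Hashing.** First, a distribution $\mu$ on the servers is drawn from a known law, which may be deterministic. Then each item $v$ receives a head $head(v)$ independently from $\mu$. In *uniform hashing*, $\mu$ is uniform. In *arc hashing*, $\mu$ is a uniformly random point of the probability simplex. This is the law of the arcs in classical consistent hashing. Algorithms know $\mu$ and the heads.

**Cost model.** A *matching* assigns distinct slots to a set of items, and a *placement* is a matching of $V$. Accessing $v$ in slot $p$ costs

$$cost(v,p)=1+d(head(v),p).$$

One may think of the head as holding a pointer to the item, whose maintenance is not charged. The cost of a matching is the sum of the access costs of its items. Between requests, an algorithm may change its placement from $P$ to $P'$ at cost $\omega\sum_v d(P(v),P'(v))$, where $\omega\ge1$ is a constant.

We fill empty slots with dummy items, so a change of placement is a permutation $\tau$ of the slots. It costs at most $\omega|\tau|$, where $|\tau|=\sum_p d(p,\tau(p))$. Note that $|\tau\circ\tau'|\le|\tau|+|\tau'|$.

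**Online requests.** The sequence $\sigma$ of requested items is fixed independently of $\mu$, the heads and the algorithm's random bits. We write $OPT$ for the expected cost of the optimal offline algorithm, which knows $\sigma$ and the heads. Throughout, $\beta$ denotes a quantity that may depend on the system but not on $\sigma$. Logarithms have base 2.

**Definition 1 (Competitive ratio).** An online algorithm is *$r$-competitive* if its expected cost is at most $r\cdot OPT+\beta$ for every $\sigma$.

**Random matchings.** Let $f(S)$ be the minimum cost of a matching of $S$. For a fixed set $S$ we have $E[f(S)]=F(|S|)$. We define $F$ in this way up to the number of slots, and put

$$\lambda(k)=F(k)-F(k-1),\qquad F_i(k)=F((1-2^{-i})k).$$

We often use the identity $\sum_{i\ge j}\frac1{i(i+1)}=\frac1j$. In particular, $\rho\ge1$.

A *ghost* is a fictitious item with a head drawn independently from $\mu$. Ties between minimum-cost matchings are broken symmetrically, by first ordering the items uniformly at random. Proofs of statements marked ⋆ appear in Appendix A.

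**Lemma 1 (⋆).**

*(a) $F$ is convex, and $1\le\lambda(k)\le1+D$.*

*(b) Let $M$ match $S$, and let $X$ be disjoint from $S$, with enough slots for $S\cup X$. Then $X$ can be matched to slots unused by $M$ at cost at most $cost(M)+f(S\cup X)$.*

*(c) If $M$ and $M'$ match the same set, there is a slot permutation $\tau$ with $\tau\circ M=M'$ and $|\tau|\le2(cost(M)+cost(M'))$. It depends only on the pairs $(M(v),M'(v))$ and fixes all other slots.*

**Epochs.** Number the requests $1,2,\dots$. Cutting time just after each request to $v$ divides it into the *epochs* of $v$. For an epoch $e$ of $v$, let $r(e)$ be the expected maximum, over the times in $e$, of the access cost of $v$ in the optimal offline placement.

**Lemma 2.** *We have $\sum_e r(e)\le OPT+\beta$. Any $k$ epochs that contain a common time have total $r$-value at least $F(k)$.*

*Proof.* Suppose an epoch ends with a request to its item. Then the maximum is at most the cost of that access plus the distance the item moves during the epoch. At most $m$ epochs do not end in this way.

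For the second claim, at the common time the offline algorithm holds a matching of the $k$ items. This set of items does not depend on the heads. ∎

## 4 H&L Algorithms

### 4.1 Levels

For an integer $a$, let $k_a$ be the largest integer $k\le m$ with $F(k)\le2^a$. Let $L$ be the least integer with $k_L=m$. The *levels* are $-1,\dots,L$, and $k_{-1}=0$.

For $0\le x\le k_a$, the *slack* is $s_a(x)=k_{a+1}+1-x$. Put $g_a=s_a(k_a)$.

For a level $a<L$, we call $k_a+1$ a *critical size* and set $\lambda_a=\lambda(k_a+1)$. Since $F(k_a)\le2^a<F(k_a+1)$, convexity gives

$$\lambda_a(k_b-k_a)\le 2^b\quad\text{for } b\ge a, \tag{1}$$

$$\lambda_a\, g_{a-1}>2^{a-1}. \tag{2}$$

Levels $a<L$ with the same value of $\lfloor\log\lambda_a\rfloor$ form a *class*, to which their critical sizes also belong. The *base* of a class is the power of two $\lambda$ with $\lambda_a\in[\lambda,2\lambda)$.

Set $h=\lceil2\rho\rceil$ and $\eta=2^{-h-4}$. A level $a<L$ is *inner* if $k_a\le(1-\eta)m$, and *outer* otherwise.

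**Deleting redundant levels.** An inner level is *flat* if $1\le k_a\le2^{a+1}/\lambda$, where $\lambda$ is the base of its class. By (1), the flat levels of a class are consecutive. We delete all of them except the first and the last two.

The algorithm uses only the retained levels. We write $a^+$ and $a^-$ for the next retained levels above and below $a$. A pair $(a,a^+)$ with $a^+>a+1$ is a *gap*.

**Lemma 3 (⋆).**

*(a) If $a\le b$ and $x\le k_a$, then $s_a(x)\le s_b(x)\le2^{b-a+2}s_a(x)$.*

*(b) If $a$ is inner, then $\log(s_a(0)/g_a)=O(\rho)$.*

*(c) As $a$ ranges over the retained inner levels, $k_{a-1}+1$ takes $O(\rho)$ distinct values in each class.*

*(d) Let $(a,b)$ be a gap in a class with base $\lambda$. For $i\in\{a,b\}$, both $k_i$ and all slacks $s_i(x)$ are $\Theta(2^i/\lambda)$.*

### 4.2 Choosing Sets in H&L

Order the items by the recency of their last request, starting from an arbitrary order. Each level $a<L$ keeps a prefix $R_a$ of this order, with $|R_a|\le k_a$ between requests.

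A requested item joins every $R_a$. A level may then *reset* its set to another prefix, which ends a *phase* of that level.

**Inner levels.** Initially $R_a$ is empty. The level resets when $|R_a|$ reaches $k_a+1$. If the phase just ended contained $\nu$ distinct items, the new set consists of the $\min\{k_{a-1},\nu\}$ most recent items.

**Outer levels.** All outer levels share one set. Every item has an *age*, initially 1. For $1\le i\le h$, let $Z_i$ be the set of items of age at least $i$. An item has *weight* $2^{\min\{\text{age},h\}}-1$, so the total weight is

$$Y=\sum_{i=1}^h2^{i-1}|Z_i|.$$

A request sets the age of its item to 0. If now $Y<m/2$, a *tick* increases all ages by 1. Thus $m/2\le Y\le2m$ between requests.

Call $i$ *eligible* if $|Z_i|\ge4\eta m$. The other indices contribute at most $2^h\cdot4\eta m=m/4$ to $Y$, so the eligible ones contribute at least $m/4$.

At the start of a phase, we pick an eligible $i$ with probability proportional to $2^{i-1}|Z_i|$. We set $Z=Z_i$ and $R_a=V\setminus Z$. Requested items leave $Z$. Once at least half of its initial members have left, we reset, after performing any tick that is due. Between requests $|Z|>2\eta m$, and hence $|R_a|\le k_a$.

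The evolution of all these sets is the *schedule*. It is independent of $\mu$ and of the heads.

**Definition 2 (Price).** Consider a completed phase of level $a$. Let $x$ be the initial size of $R_a$, and let $y$ be its size just before the last request of the phase. The *price* of the phase is

$$2^a\left(1+\log\frac{s_a(x)}{s_a(y)}\right).$$

### 4.3 Placing Items in H&L

Let $S_L=V$. For $a<L$, let $S_a$ be the smallest of the sets $R_b$ with $a\le b<L$. These sets are nested, $|S_a|\le k_a$, and $S_{-1}=\emptyset$.

Level $a$ stores a matching $M_a$ of $S_a$ and some ghosts. It also stores a virtual placement $P_a$ that agrees with $M_a$ on $S_a$. Ghosts reserve slots in $M_a$ but do not appear in $P_a$.

Let $\tau_a$ be the slot permutation with $P_a=\tau_a\circ P_{a^+}$. The real placement is $P_{-1}=T_a\circ P_a$, where $T_a$ is the composition of the $\tau_i$ with $i<a$.

The elements matched by $M_a$ are divided into *cohorts* and *singles*. The top level never changes: $M_L$ is a minimum-cost matching of $V$, its only cohort is $V$, and we set $z_L=1$. The other levels use four operations.

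**Rebuild($a$).** For $i=a,a^-,\dots,-1$, do the following.

1. Set $z_i=s_i(|S_i|)$, and give level $i$ an *allowance* of $\lfloor z_i/4\rfloor$.
2. Let $M_i$ be a minimum-cost matching of $S_i$ and $\lfloor z_i/4\rfloor$ new ghosts. Together they form one cohort.
3. Obtain $\tau_i$ from Lemma 1(c), applied to $M_{i^+}$ and $M_i$ restricted to $S_i$.

**Extend($a,X$).** Pad $X$ with temporary ghosts to a batch of $\lfloor z_a/2\rfloor$ elements. Match the batch at minimum cost to slots unused by $M_a$, and add the assignments of $X$ to $M_a$. This uses $|X|$ units of the allowance.

**Insert($a,v$).** Call Extend($a,\{v\}$) and declare $v$ a single. Let $u$ be the occupant of slot $M_a(v)$ in $P_a$. Exchange $u$ and $v$ in every $P_i$ with $i\le a$.

**Group($b$).** This is used only at a gap $(a,b)$. Withdraw the singles from $M_b$. Call Extend on them together with $k_a$ new ghosts, and declare these elements a new cohort. Move the former singles to their new slots in $P_b$ using Lemma 1(c).

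> **Algorithm 1: H&L access to an item $v$**
>
> 1. Serve the request and update the schedule.
> 2. For $a=L^-,\dots,-1$:
>    - If level $a$ has just reset, or if $a^-=a-1$ and level $a^-$ has just reset, call Rebuild($a$) and stop.
>    - Otherwise, plan Insert($a,v$) if $v$ was not in $S_a$, followed by Group($a$) if level $a^-$ has just reset.
>    - If the remaining allowance suffices, perform the planned operations. If not, call Rebuild($a$) and stop.

The schedule alone determines which operations are performed. The following invariants hold between requests.

**Invariant 1.** *$P_a$ agrees with $M_a$ on $S_a$. Since level $a$ was last rebuilt, $S_a$ has changed only by insertions. Every single of level $a$ belongs to $S_{a^-}$.*

Indeed, Insert and Group use only slots that the remaining elements of $M_a$ leave free. Any other change of $S_a$ requires a reset at a level $b\ge a$, and then level $a$ is rebuilt. Likewise, whenever $S_{a^-}$ can lose an item, level $a$ is rebuilt or grouped.

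**Invariant 2.** *Fix the schedule and $\mu$. The matching $M_a$ is determined by the heads of $S_a$ and by the ghosts and tie-breaking of level $a$. The permutation $T_a$ is determined by the heads and $M_a$-slots of $S_{a^-}$ and by the ghosts and tie-breaking of lower levels.*

Indeed, a rebuild erases the history of a level, and Group($b$) is always followed by Rebuild($b^-$). Insert($a,v$) changes no $\tau_i$ with $i\ne a$. Its change to $\tau_a$ is determined by the old $\tau_a$ and the slots $M_{a^+}(v)$ and $M_a(v)$.

## 5 Competitiveness

We first bound the cost of H&L by the prices of its phases. We then compare these prices with $OPT$, and finally prove the lower bound.

### 5.1 Access and Reconfiguration

**Lemma 4.** *For every fixed schedule, the expected cost of H&L is at most a constant times the total price of all phases, plus $\beta$.*

*Proof.* **Cost of the matchings.** Let $\Psi_a$ be the total cost of all assignments made at level $a$ from its last rebuild on, including withdrawn ones. Right after the rebuild, $E[\Psi_a]\le F(k_{a+1})\le2^{a+1}$.

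Consider Extend($a,X$), and let $q=\lfloor z_a/2\rfloor$. Since some allowance remains, $M_a$ and the batch together have at most $k_{a+1}$ elements. By Invariant 2, the batch members are exchangeable given $M_a$. This also holds in Group, because the remaining cohorts were matched before the current singles arrived.

By Lemma 1(b), each batch member has expected cost at most $(2^{a+1}+E[\Psi_a])/q$. Hence $2^{a+1}+E[\Psi_a]$ grows by a factor of at most $1+|X|/q$. The sizes $|X|$ sum to at most $q/2$ between rebuilds. Therefore

$$E[\Psi_a]=O(2^a),\qquad E[cost(v,M_a(v))]=O(2^a/z_a)\quad\text{for } v\in S_a. \tag{3}$$

For the cohort created by the rebuild, the second bound follows by symmetry, as a cohort containing $v$ then has at least $z_a/4$ members.

**Cost of the permutations.** Insert($a,v$) redirects $\tau_a$ so that it maps $M_{a^+}(v)$ to $M_a(v)$. By the triangle inequality, $|\tau_a|$ grows by at most twice the distance between these slots. Together with Lemma 1(c), this gives

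$$|\tau_a|\le4\Psi_a+2\sum_{v\in S_a}cost(v,M_{a^+}(v)).$$

The sum has expectation $O(2^a)$. If $a^+=a+1$, this follows from (3). At a gap, (3) and Lemma 3(d) bound it by $k_a\cdot O(\lambda)=O(2^a)$. Summing a geometric series yields

$$E|T_{a^+}|=O(2^a). \tag{4}$$

Rebuild($a$) changes the real placement by a permutation of length at most the old plus the new value of $|T_{a^+}|$. A preceding Group($a^+$) handles at most $k_a+1$ singles, and adds expected length $O(k_a\lambda)=O(2^a)$. So the two operations together have expected cost $O(2^a)$.

**Cost of an access.** Suppose that $v\in S_b\setminus S_a$ before the request, where $b=a^+$. Then $v$ is stored in slot $T_b(M_b(v))$, and by Invariant 1 it belongs to a cohort of level $b$.

Call the members of this cohort outside $S_a$ *peers*, including the ghosts. Let $q$ be their number. By Invariant 2 and symmetric tie-breaking, the peers are exchangeable together with their heads and $M_b$-slots, even given $T_b$. Their slots are distinct, so

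$$E\big[d(M_b(v),T_b(M_b(v)))\big]\le\frac{E|T_b|}{q},\qquad E[cost(v,M_b(v))]\le\frac{E[\Psi_b]}{q}.$$

If $b=a+1$, there is only one cohort, and

$$q=\lfloor z_b/4\rfloor+|S_b|-|S_a|\ \ge\ \frac{s_b(|S_a|)}4\ \ge\ \frac{s_a(|S_a|)}4\ \ge\ \frac{3z_a}{16}.$$

At a gap, $q\ge\min\{k_a,z_b/4\}=\Omega(z_a)$. There we use (3) to bound $E[cost(v,M_b(v))]$ by $O(\lambda)=O(2^a/z_a)$. In both cases the expected access cost is $O(2^a/z_a)$.

**Cost of the insertions.** After Insert($a,v$), the item is in slot $T_a(M_a(v))$. The batch members are exchangeable given $T_a$ and receive distinct slots. By (3) and (4), the expected access cost of $v$ is now $O(2^a/z_a)$. The exchange moves two items over a distance of at most the old plus the new access cost of $v$.

Thus the access and all insertions have expected total cost

$$O\Big(\sum_{a:\,v\notin S_a}2^a/z_a\Big),$$

evaluated before the request. Between two rebuilds of level $a$, at most $z_a/4+1$ requests have $v\notin S_a$. We can therefore account for all costs, up to $\beta$, by charging $O(2^a)$ to each call Rebuild($a$).

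**Counting the rebuilds.** A call caused by a reset is paid by the price of the phase that ended. Otherwise, the operations planned at level $a$ since its last rebuild needed more than $z_a/4$ units. Each new item needs at most two units, and each Group needs $k_{a^-}$ more. So one of the following holds.

- $(a^-,a)$ is a gap, and level $a^-$ reset more than $z_a/(8k_{a^-})=\Omega(2^{a-a^-})$ times. The prices of these phases pay for the call.
- $S_a$ grew by more than $z_a/16$. Then $\log s_a(|S_a|)$ dropped by a constant, during requests at which no level $b\ge a$ reset.

Attribute each request that causes such a drop to a level $b\ge a$ with $R_b=S_a$ before the request. Both sets then grow by one.

Consider a phase of level $b$, with $x$ and $y$ as in Definition 2. If any drop is attributed to it, then by Lemma 3(a) the total attributed drop is at most

$$\log\frac{s_a(x)}{s_a(\min\{y,k_a\})}\le\log\frac{s_b(x)}{s_b(y)}+b-a+2.$$

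Multiplying by $2^a$ and summing over $a\le b$ gives a constant times the price of the phase. Unfinished phases contribute $\beta$. ∎

### 5.2 Outer Levels

**Lemma 5.** *The expected total price of the outer levels is $O(\rho)\cdot OPT+\beta$.*

*Proof.* For an outer level, the slack $|Z|+1-(m-k_{a+1})$ lies between $|Z|/2$ and $2|Z|$. A phase therefore has price $O(2^a)$. Summed over the outer levels, this is $O(F(m))$ per reset. Let $\theta$ be the number of ticks, which is determined by $\sigma$.

**Resets per tick.** Requests remove a total weight of at most $m+2m\theta$. Cut $\sigma$ into blocks, each ending as soon as weight at least $m/16$ has been removed in it. There are $O(\theta+1)$ blocks.

Suppose a reset occurs inside a block. Let $U$ be the set of items requested after the reset and before the last request of the block. Weights only grow until their item is requested, so $U$ currently has weight less than $m/16$. The new set $Z$ satisfies

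$$E\left[\frac{|Z\cap U|}{|Z|}\right]\le\frac{\sum_i2^{i-1}|Z_i\cap U|}{m/4}<\frac14.$$

With probability at least $1/2$, there is thus no further reset before the last request of the block. Each block has at most three resets in expectation.

**Number of ticks.** Associate each tick with the time of the next request, ignoring a tick after the last request. Let $\ell(e)$ be the number of ticks in epoch $e$.

Just before a tick, $(2^i-1)|Z_i|\le Y<m/2$. Hence $|Z_i|<2^{-i}m$ for all $i\le h$.

Fix $1\le j<h$. If $\ell(e)\ge2j+2$, then the item of $e$ lies in $Z_{j+1}$ just before at least half of the ticks in $e$. It follows that

$$\sum_{e:\,\ell(e)\ge2j+2}\ell(e)\le2^{-j}m\theta.$$

So at an average tick, at least $(1-2^{-j})m$ current epochs have $\ell(e)\le2j+1$. Lemma 2 and the convexity of $F$ give

$$\sum_{e:\,\ell(e)\le2j+1}\ell(e)\,r(e)\ge\theta F_j(m).$$

Divide by $j(j+1)$ and sum over $j<h$. An epoch occurs only for $j\ge\ell(e)/3$, so its total coefficient is at most 3. Therefore

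$$3\sum_e r(e)\ge\theta\left(G(m)-\frac{F(m)}h\right)\ge\frac{\theta F(m)}{2\rho}.$$

The expected total price is $O((\theta+1)F(m))$, and Lemma 2 completes the proof. ∎

### 5.3 Inner Levels

A time interval with requests to $x$ distinct items accounts for $F(x)$ of the offline cost. The next lemma lets us add these bounds over all classes, although intervals of different classes overlap.

**Lemma 6.** *Consider a family of time intervals $J$, each labeled with a critical size $x(J)$ and containing requests to at least $x(J)$ distinct items. Suppose every time lies in at most $q$ intervals with labels from any one class. Then*

$$\sum_JF(x(J))\le20q\sum_e r(e).$$

*Proof.* Number the classes consecutively. If a critical size $y$ lies $u\ge1$ classes above a critical size $x$, then

$$\lambda(y)\ge2^{u-1}\lambda(x),\qquad F(y)\ge2^{u-1}F(x). \tag{5}$$

The second bound holds because critical sizes $x<k_b+1$ satisfy $F(x)\le2^b<F(k_b+1)$.

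Shorten each interval so that it contains exactly $x(J)$ distinct items. Split the family into $10q$ subfamilies such that, in each, intervals of the same class are disjoint and all class numbers agree modulo 10. It suffices to prove the bound $2\sum_e r(e)$ for one subfamily.

A request is *first* in $J$ if it is the first request to its item in $J$. The epoch that it ends contains the start of $J$. Assign each request to the interval of highest class in which it is first, if there is one.

Suppose an interval with label $x$ loses $u$ of its first requests to higher intervals. By Lemma 2, the epochs of the remaining ones have $r$-value at least

$$F(x-u)\ge F(x)-\min\{F(x),u\lambda(x)\}.$$

Call the subtracted term the *loss*. It is subadditive in $u$. So it is enough to show that an interval $J$ with label $y$ causes a total loss of at most $F(y)/2$.

Consider the class that lies $\Delta$ classes below $y$, and let $K$ be its smallest critical size. The part of $J$ before its $K$-th first request contains no interval of this class, so it meets at most two of them. By (5), these two lose at most $2^{2-\Delta}F(y)$.

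The other intervals of the class lose at most $y-K+1$ requests to $J$, each worth at most $2\lambda(K)$. Let $w$ be a critical size $\Delta/2$ classes above $K$. By convexity and (5),

$$\lambda(K)(y-K+1)\le F(w)+\frac{\lambda(K)}{\lambda(w)}F(y)\le4\cdot2^{-\Delta/2}F(y).$$

The loss in this class is thus at most $12\cdot2^{-\Delta/2}F(y)$. Summing over $\Delta=10,20,\dots$ gives at most $\frac{12}{31}F(y)$. ∎

**Lemma 7.** *The total price of the inner levels is $O(\rho)\cdot OPT+\beta$.*

*Proof.* We may ignore a bounded number of phases per level.

Any two consecutive completed phases of level $a$ contain more than $k_{a-1}$ distinct items. Indeed, if the first contains at most $k_{a-1}$, then $R_a$ restarts with exactly these items and grows to size $k_a+1$ during the second.

**The terms $2^a$.** Fix a critical size $x$, and consider the retained inner levels with $k_{a-1}+1=x$. They satisfy $2^{a-1}<F(x)$, so their values $2^a$ sum to at most $4F(x)$. Take the one with the most phases, pair up its phases, and label each pair with $x$.

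By Lemma 3(c), we can apply Lemma 6 with $q=O(\rho)$. Hence

$$\sum_a2^a\cdot(\text{number of phases of level }a)\le O(\rho)\cdot OPT+\beta. \tag{6}$$

**The logarithmic terms.** By Lemma 3(b), the logarithm in each price is $O(\rho)$. In view of (6), it suffices to show that it is $O(1)$ apart from exceptional phases whose values $2^a$ sum to $O(OPT)+\beta$.

Call $a$ *central* if the levels $a-2,\dots,a+1$ lie in one class. Each class has at most three other levels. For these, the preceding argument works with $q=O(1)$, so all their phases may be declared exceptional.

Now fix a class with base $\lambda$ and smallest critical size $K$, and let $a$ be a central level of it. A phase is *short* if it contains fewer than $K$ distinct items.

After a phase that is not short, $R_a$ restarts with $x\ge K-1$ items. By (1) and (2),

$$s_a(x)\le2^{a+1}/\lambda+1\le5g_a,$$

so the next phase has logarithmic term $O(1)$. It remains to bound the sum of $2^a$ over the short phases.

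**Short phases.** Cut time into *segments*, each ending as soon as it contains $K$ distinct items. At most two phases of level $a$ start in one segment, because two consecutive phases contain at least $K$ distinct items. A short phase that starts in segment $j\ge2$ ends in segment $j$ or $j+1$.

We claim that segments $j-1,j,j+1$ then contain more than $k_{a-2}$ distinct items. Let $U$ be the set of items requested from the start of segment $j-1$ until the phase begins, so $|U|\ge K$. At that moment, both $U$ and $R_a$ are prefixes of the recency order.

- If $R_a\subseteq U$, the three segments contain at least $k_a+1$ distinct items.
- Otherwise $U\subset R_a$. The phase requests at least $g_{a-1}$ items outside $R_a$, so the segments contain at least $K+g_{a-1}$ distinct items. By (2), $F(K+g_{a-1})\ge\lambda g_{a-1}>2^{a-2}$.

This proves the claim.

For each segment $j$ in which a short phase starts, let $b$ be the highest central level of the class with such a phase. The values $2^a$ of all these phases sum to at most $4\cdot2^b\le16F(k_{b-2}+1)$. Label the three segments with $k_{b-2}+1$, which belongs to the same class. Applying Lemma 6 with $q=3$, to all classes together, finishes the proof. ∎

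Lemmas 4, 5 and 7 give the upper bound.

**Theorem 2.** *H&L is $O(\rho)$-competitive on every system of Section 3.*

### 5.4 Lower Bound

**Theorem 3.** *On every system of Section 3, every randomized online algorithm has competitive ratio $\Omega(\rho)$.*

*Proof.* Fix $k$ items, where $k$ attains the maximum in the definition of $\rho$. The sequence has $2^t$ rounds. In each round, each of these items is requested independently with probability $1/2$.

**Online cost.** Let $P$ be the placement at the start of a round. If $v$ is requested in the round, then moving and accessing it costs at least $cost(v,P(v))$. The choices of the round are independent of $P$ and the heads. So the expected cost per round is at least $F(k)/2$.

**Offline cost.** Arrange the rounds in a complete binary tree of intervals. Let $S(J)$ be the set of items requested in interval $J$.

On entering $J$, the offline algorithm moves $S(J)$ to a minimum-cost matching, using Lemma 1(c). On leaving $J$, it undoes this permutation. If $J'$ is the parent of $J$, the two steps cost at most $4\omega(f(S(J))+f(S(J')))$. The accesses in a single round $J$ cost $f(S(J))$, and entering the root costs $\beta$.

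Let $\varphi_j=E[f(S(J))]$ for an interval of $2^j$ rounds. The expected offline cost per round is then $O(\sum_{j\ge0}2^{-j}\varphi_j)$.

The number of the $k$ items that are not requested in $J$ is binomial with mean $k2^{-2^j}$. By Chebyshev's inequality, it is below half its mean with probability at most $4\cdot2^{2^j}/k$. Therefore

$$\varphi_j\le F_{2^{j+1}}(k)+F(k)\min\{1,\,4\cdot2^{2^j}/k\}.$$

The indices $2^{j+1}\le i<2^{j+2}$ have total weight $2^{-j-2}$ in $G(k)$. So the first terms contribute at most $4G(k)$ to $\sum_j2^{-j}\varphi_j$.

Splitting the sum at $2^{2^j}=\sqrt k$ shows that the second terms contribute $O(F(k)/\log 2k)$. This is also $O(G(k))$, since $F_i(k)\ge F(k)/2$ whenever $2^i\ge2k$.

The expected offline cost is thus $O(2^tG(k))+\beta$. Averaging Definition 1 over the random sequence and letting $t\to\infty$ proves the theorem. ∎

Theorems 2 and 3 together prove Theorem 1.

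## 6 Evaluation on Concrete Networks

**A single head.** Suppose all items hash to one end of a path with unit links and unit capacities. Then $F(k)=k(k+1)/2$ and $\rho=\Theta(1)$, as for list update [19].

Suppose instead that $K+1$ items hash to a server with $K\ge2$ slots, and one further slot lies at distance $K^2$. Then $\rho=\Theta(\log K)$, as for randomized paging [9].

**General metrics.** The ratio has an upper bound that does not involve the number of servers or their capacities.

**Corollary 1.** *On every system of Section 3, the optimal ratio is $O(\min\{W,\log(2+D)\})$.*

*Proof.* We have $F(k)\le kW$ and $G(k)\ge F(k/2)/2\ge k/4$, so $\rho\le4W$.

If $2^i\ge2\lambda(m)$, then $F_i(k)\ge F(k)-2^{-i}k\lambda(m)\ge F(k)/2$. Hence

$$\rho=O(\log 2\lambda(m)). \tag{7}$$

Finally, $\lambda(m)\le1+D$. ∎

**Standard systems.** A *standard system* is a connected graph with unit links and its shortest-path metric, with capacity $c$ at every server, $m=(1-\varepsilon)nc$ items, and uniform or arc hashing.

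**Corollary 2 (⋆).** *On every standard system, the optimal ratio is $\Omega(\log 2W)$. If $\varepsilon>0$, it is also $O(\log(2/\varepsilon))$. In particular, a family of standard systems admits a constant competitive ratio if and only if $W$ is bounded on it.*

Both ends of the range between $\log W$ and $W$ occur.

**Corollary 3 (⋆).** *The following hold for standard systems.*

*(a) On the two-way ring with arc hashing, the optimal ratio is $\Theta(\log 2W)=\Theta(\log(2\min\{1/\varepsilon,n\}))$.*

*(b) On the $2^t\times2^t$ mesh with $t\ge1$, $c=1$, $m=n$ and uniform hashing, the optimal ratio is $\Theta(W)=\Theta(\sqrt{\log n})$.*

With $\alpha$ spare slots per server, as proposed in [17], we have $\varepsilon=\Theta(\alpha/c)$. On the two-way ring with arc hashing, the ratio is then unbounded as $n$ and $c/\alpha$ grow.

## 7 Further Related Work

**Consistent hashing.** Mirrokni, Thorup and Zadimoghaddam [16] introduced bounded loads, and Aamand, Knudsen and Thorup [1] reduced the search and update costs. Neither scheme adapts to accesses.

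The competitive question and the form of our cost model come from [17]. That paper states a constant ratio for a local algorithm when items are forwarded clockwise only, and also treats insertions and deletions. One-way distances are not a metric, so that statement lies outside our model, and we do not use it.

**Self-adjusting storage.** With a single head, our problem is a form of multilevel caching [2, 8]. Our inner rule adapts the marking phases of Fiat et al. [9], and random requests are the classical source of lower bounds for paging. The doubling weights of the outer rule are in the spirit of primal-dual paging [5]. Rebuilding levels of geometrically growing cost goes back to Bentley and Saxe [7].

Migration with bounded memories was studied by Albers and Koga [4] and by Bartal [6], who obtained polylogarithmic ratios on general networks through tree embeddings. Li et al. [15] study caching with replication in hierarchies. These models allow requests from arbitrary nodes, so our theorem does not subsume their results.

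**Matchings.** Lemma 1(a) rests on Shapley's substitutes property [18]. Lemma 1(b) is the alternating-path argument of online metric matching [11, 13]. Matching an arrival together with ghosts is close to the algorithm of Gupta et al. [10] for i.i.d. arrivals. In their problem each arrival is fresh. In ours the same items return with the same heads, which is why we need cohorts and Invariant 2.

## 8 Conclusion & Future Work

For a fixed set of randomly hashed items, the function $F$ determines the optimal competitive ratio on every finite metric, up to a constant factor. Evaluating a network thus reduces to a static random matching problem.

Our upper bound does not cover insertions and deletions of items or servers, or requests that depend on the hash function. It also remains open whether a distributed algorithm that pays for its coordination can achieve the ratio $O(\rho)$.

## A Omitted Proofs

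### A.1 Proof of Lemma 1

We begin with (b). Let $M^*$ be an optimal matching of $S\cup X$. From each $v\in X$, follow edges of $M^*$ and $M$ alternately until reaching a slot unused by $M$. These paths are disjoint. Match $v$ to the last slot of its path. By the triangle inequality, this costs at most the sum of the edge costs on the path.

For (a), take $X=\{u,v\}$ and let $M$ be optimal for $S$. Exchanging the edges on the path of $u$ between $M$ and $M^*$ gives matchings of $S\cup\{u\}$ and $S\cup\{v\}$. Thus

$$f(S\cup\{u\})+f(S\cup\{v\})\le f(S)+f(S\cup\{u,v\}).$$

Taking expectations proves convexity. Removing an item saves at least 1, and adding one in any free slot costs at most $1+D$.

For (c), the arcs $M(v)\to M'(v)$ form disjoint paths and cycles of total length at most $cost(M)+cost(M')$. Close each path by an arc from its last slot to its first. This at most doubles the length. ∎

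### A.2 Proof of Lemma 3

**(a)** The first inequality is immediate. If $a+1\ge L$, the two slacks are equal. Otherwise, (1) and (2) give

$$k_{b+1}-k_{a+1}\le2^{b+1}/\lambda_{a+1}\le2^{b-a+1}g_a,$$

and $g_a\le s_a(x)$.

**(b)** Let $x=k_a$, so that $s_a(0)=x+g_a$. It suffices to show $x\le4\rho g_a/\eta$. This is clear if $\eta x<1$.

Otherwise let $y=x+\lfloor\eta x\rfloor$. Then $y-x\ge\eta x/2$, and $y\le m$ because $a$ is inner. Since $x\ge(1-2^{-h})y$,

$$\frac{F(y)}\rho\le G(y)\le F(x)+\frac{F(y)}{h+1}.$$

Hence $F(y)\le2\rho\cdot2^a$.

If $g_a\ge y-x$, we are done. Otherwise convexity gives

$$2^a<F(x+g_a)-F(x)\le\frac{g_a}{y-x}F(y),$$

so $g_a\ge(y-x)/(2\rho)$, as required.

**(c)** Consider a class with base $\lambda$ and first level $a_0$. Let $a$ be its first inner level with $k_a>k_{a_0}$, if there is one. Then $2^a\ge F(k_{a_0}+1)\ge\lambda$, and (1) gives $g_a\le3\cdot2^a/\lambda$. By (b), $k_a\le2^{O(\rho)}2^a/\lambda$.

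By (1) again, every inner level $b\ge a+O(\rho)$ of the class satisfies

$$k_b\le k_a+2^b/\lambda\le2^{b+1}/\lambda,$$

and is therefore flat. So only $O(\rho)$ retained inner levels $b$ of the class have $k_b>k_{a_0}$.

Consequently, the retained inner levels of one class produce $O(\rho)$ distinct values $k_{b-1}+1$. Each value belongs to that class or to the preceding one.

**(d)** For $i\in\{a,b\}$, both $i$ and $i+1$ are flat levels of the class. Flatness gives $k_i\le2^{i+1}/\lambda$ and $s_i(x)\le k_{i+1}+1\le2^{i+3}/\lambda$.

Conversely, $2^i<F(k_i+1)\le2\lambda(k_i+1)\le4\lambda k_i$. By (2), $s_i(x)\ge g_i>2^i/(2\lambda)$. ∎

### A.3 Proof of Corollary 2

Let $k=(1-\delta)nc$ be an integer, with $\delta>0$. Order the servers cyclically by a depth-first search, so that consecutive distances sum to at most $2n$. Place $k$ items by forwarding each along this order to the first server that is not full.

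Let $A_j$ be the number of items with head $j$, and let $Q_j$ be the number forwarded by server $j$. Then

$$Q_j=\max\{0,\,Q_{j-1}+A_j-c\},\qquad Q_{j-1}=\max_{0\le t<n}\sum_{i=j-t}^{j-1}(A_i-c).$$

We follow Kingman's argument [14]. By symmetry, all $Q_j$ have the same law. Given $A_j$, the remaining $k-A_j$ items are hashed to the other servers by the same scheme. Hence $E[Q_{j-1}\mid A_j]$ is nonincreasing in $A_j$, and the two variables have nonpositive covariance. Squaring the recursion and taking expectations gives

$$E[Q_j]\le\frac{\operatorname{Var}(A_j)+\delta^2c^2}{2\delta c}. \tag{8}$$

The variance is at most $c$ for uniform hashing, and at most $c+c^2$ for arc hashing. Thus $F(k)\le k+2nE[Q_j]\le4nc/\delta$.

It follows that for every real $\delta\in(0,1]$,

$$F((1-\delta)nc)\le8nc/\delta. \tag{9}$$

Here we round the argument up if $\delta nc\ge2$, and use $F\le n^2c$ otherwise.

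For $\varepsilon>0$, convexity and (9) with $\delta=\varepsilon/2$ give $\lambda(m)\le32/\varepsilon^2$. The upper bound now follows from (7).

For the lower bound, if $m<nc/2$, then (9) and convexity give $W\le32$, and there is nothing to prove. Otherwise $F_i(m)\le16m2^i$. With $j=\lfloor\frac12\log W\rfloor$,

$$G(m)\le16m2^j+\frac{F(m)}{j+1}\le F(m)\left(\frac{16}{\sqrt W}+\frac1{j+1}\right).$$

Hence $\rho=\Omega(\log 2W)$. The last statement of the corollary follows together with Corollary 1. ∎

### A.4 Proof of Corollary 3

**(a)** By Corollaries 1 and 2, it suffices to show $W=\Omega(\min\{1/\varepsilon,\sqrt n\})$. We may assume that this minimum is large.

A run of $t\le n/2$ consecutive servers has $\mu$-mass $B\sim\mathrm{Beta}(t,n-t)$. This variable has mean $t/n$ and mean absolute deviation $\Theta(\sqrt t/n)$. By Jensen's inequality, the expected number of items that must leave the run is at least

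$$E[\max\{0,mB-ct\}]\ge\Omega(c\sqrt t)-\varepsilon ct.$$

This is $\Omega(c\sqrt t)$ for a suitable $t=\Theta(\min\{\varepsilon^{-2},n\})$.

Each leaving item crosses one of the two boundary links of the run. Every link bounds two of the $n$ runs, so $F(m)=\Omega(nc\sqrt t)$.

**(b)** We use the theorem of Ajtai, Komlós and Tusnády [3] in its grid form (see [20]). It states that $N$ independent uniform points in a square of area $N$ can be matched to the centers of its $N$ unit cells with minimum total length $\Theta(N\sqrt{\log N})$ in expectation. Thus $F(n)=\Theta(n\sqrt{\log n})$.

For $1\le i\le t$, consider $(1-2^{-i})n$ items, and tile the mesh with squares of side $B=2^i$. Treat each tile as one server of capacity $B^2$. Forward items between tiles as in Section A.3, with each tile keeping as many of its own items as possible, chosen by index.

By (8) with $\delta=1/B$, each tile forwards at most $B$ items in expectation. There are $n/B^2$ tiles, and a step between neighboring tiles has length $O(B)$. So the forwarded items have expected total cost $O(n)$, wherever they are put in their final tiles.

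The items kept in a tile are independent and uniform in it. By the cited theorem, they can be matched within the tile at expected cost $O(B^2\sqrt i)$.

Hence $F_i(n)=O(n\sqrt i)$. This also holds for $i>t$, since $F_i(n)\le F(n)$. The series $\sum_i\sqrt i/(i(i+1))$ converges, so $G(n)=O(n)$ and $\rho=\Omega(W)$. Corollary 1 gives the matching upper bound. ∎
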